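# On the Extremality of Weyl's Discrepancy for Arbitrary Event-Based Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weyl's discrepancy is known to be the natural metric for send-on-delta sampling. We show that it remains distinguished when the sampler may be chosen freely. If a map from $\mathbb R^n$ to integer event sequences on $n$ time slots allows reconstruction with bounded error, then every norm ball containing its jumps has volume at least $n+1$. Equality holds only for the discrepancy ball, up to a change of lattice basis, and is attained by integrate-and-fire. For signals in $[-1,1]^n$, every sampler with $m$ slots and root-mean-square error at most $\varepsilon<1$ has a jump of at least $c_\varepsilon n/\log(2+m/n)$ events, and this order is sharp. In continuous time, a semi-norm metric that depends only on the values and the order of events admits a coarse embedding of some infinite-dimensional normed space if and only if it is equivalent to the discrepancy.

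## 1 Introduction

Does Weyl's discrepancy owe its role in sampling to the threshold mechanism, or is it imposed on every conversion of signals into discrete events?

Moser [1] asks what replaces Parseval's theorem for threshold-based sampling. He shows that send-on-delta (SOD) is a quasi-isometry from the uniform norm to the discrepancy norm, and he characterizes the event semi-norms with this property. This characterization fixes both the sampler and the signal norm. It leaves room for a different encoder that is stable in a finer metric, or in a Euclidean one.

Here a sampler is an arbitrary map from signals to event sequences. It need not be causal, measurable or based on thresholds. Its discontinuity $\Omega$ is the largest change of the output that an arbitrarily small change of the input can cause. Our answer has three parts.

**a) The discrepancy is the unique extremal norm.** Let a sampler $\mathbb R^n\to\mathbb Z^n$ allow reconstruction with bounded error. Then every norm on its outputs, with unit ball $B$, satisfies
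$$\Omega^n\operatorname{vol}(B)\ \ge\ n+1. \tag{1}$$
Equality forces the norm to be the discrepancy, up to a scalar factor and a change of basis of $\mathbb Z^n$. Integrate-and-fire (IF) attains it. Theorem 5.2 also covers any larger number of time slots.

**b) Large jumps occur at every nontrivial accuracy.** Let signals in $[-1,1]^n$ be encoded on $m$ slots with root-mean-square error at most $\varepsilon<1$. Then some input has a jump of at least $c_\varepsilon n/\log(2+m/n)$ events (Theorem 6.2). Suppose further that $m=O(n)$ and that the event norm dominates the maximum norm. If the norm comes from an inner product, $\Omega$ grows at least like $\sqrt n$. If $\Omega$ stays bounded, the event space has a quotient of dimension proportional to $n$ that is uniformly isomorphic to a discrepancy space.

**c) Among semi-norms that ignore the time scale, only the discrepancy can carry a signal space.** In continuous time, let the event semi-norm depend only on the values and the order of the events. If some sampler coarsely embeds some infinite-dimensional normed space, then the event metric is equivalent to the discrepancy (Theorem 7.3).

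Section 2 relates these results to earlier work, and Section 3 collects notation and tools. Section 4 replaces an arbitrary sampler by a continuous map into a polyhedron. Sections 5, 6 and 7 derive a), b) and c) from this construction.

## 2 Motivation

A signal that just touches a threshold can produce many events that disappear under the slightest perturbation. The approach of [1, 2, 3] deals with this by choosing a metric in which such a change is small. It has since been carried over to leaky neurons and feed-forward spiking networks [4]. In these works the sampler comes from a prescribed family.

An engineer could instead keep a familiar metric and redesign the sampler. For a single real number the Gray code does this: neighbouring quantization cells differ in one bit. Part b) shows that nothing comparable exists for long signals with a bounded number of slots per sample.

The quantity in (1) allows us to compare all pairs of a sampler and a norm. It is unchanged when the norm is rescaled. Moreover, the number of event sequences within distance $r\Omega$ of a given one is asymptotic to $\Omega^n\operatorname{vol}(B)\,r^n$ as $r\to\infty$. A small value therefore means that the metric separates outputs well, relative to the jumps it must tolerate. The geometry of the discrepancy ball, including its volume $n+1$, was studied in [5]. The new assertions are that this volume is the minimum and that the minimizer is unique.

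The closest results for arbitrary encoders concern secluded partitions [6]. They bound the number of outputs that occur near one input, whereas we need the distances between these outputs. Update-efficient compression [7] studies the effect of changing a source symbol. Dilworth, Odell, Schlumprecht and Zsák [8] connect uniformly bounded rounding errors for coefficients in a Banach space with the presence of $c_0$. This anticipates the appearance of the maximum norm in b), in a setting with linear reconstruction. Our equality case leads to periodic triangulations of $\mathbb Z^n$, which in general need not be unimodular [9]. We show that only Freudenthal's triangulation can occur.

All our results concern the worst input. They make no claim about the probability of a large jump.

## 3 Mathematical Notation and Prerequisites

We write $\#M$ for the cardinality of $M$ and $P_S$ for the projection onto the coordinates in $S$. Floors of vectors are taken coordinatewise. A set $K$ is symmetric if $K=-K$.

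### 3.1 Distances of Event Sequences

The time set $I$ is either $\{1,\dots,m\}$, the *clocked* case with $m$ slots, or $(0,T]$. An *event sequence* is a finitely supported function $\eta:I\to\mathbb Z$. Several events of one sign may thus share a slot, and $\|\eta\|_1$ counts the events. Norms and semi-norms are defined on all finitely supported real functions on $I$.

The *staircase* of $\eta$ is $s_\eta(t)=\sum_{r\le t}\eta(r)$, with $s_\eta(0)=0$. The discrepancy norm is
$$\|\eta\|_D=\sup_{J\text{ interval}}\Big|\sum_{t\in J}\eta(t)\Big|=\max s_\eta-\min s_\eta ,$$
where the extrema include $t=0$. Hence $\|s_\eta\|_\infty\le\|\eta\|_D\le2\|s_\eta\|_\infty$.

Let $W_n\subset\mathbb R^n$ be the unit ball of $\|\cdot\|_D$. The map $\eta\mapsto s_\eta$ belongs to $GL_n(\mathbb Z)$ and takes $W_n$ onto
$$\operatorname{conv}\big(\{0,1\}^n\cup\{0,-1\}^n\big). \tag{2}$$
Split this body according to the index $i\in\{0,\dots,n\}$ at which $s$ is minimal. In the coordinates $(s(k)-s(i))_{k\ne i}$ each piece is a unit cube. Therefore $\operatorname{vol}(W_n)=n+1$.

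A map $\Phi$ from a normed space to a semi-metric space is a *coarse embedding* if
$$\rho_1(\|x-y\|)\le d(\Phi(x),\Phi(y))\le\rho_2(\|x-y\|)$$
for finite non-decreasing functions $\rho_1,\rho_2$ with $\rho_1(t)\to\infty$. It is a *quasi-isometry* if both functions can be chosen affine and the whole target lies within bounded distance of the image. Two semi-metrics are *equivalent* if each is at most a constant multiple of the other.

### 3.2 Samplers

A *sampler* is any map $\Phi$ from a subset $X$ of a normed space to event sequences. It has *bounded error* if the sets $\Phi^{-1}(\eta)$ have uniformly bounded diameter. Equivalently, some decoder recovers every input up to a uniformly bounded error.

A sampler on $[-1,1]^n$ is *$\varepsilon$-accurate* if every $\Phi^{-1}(\eta)$ lies in a Euclidean ball of radius $\varepsilon\sqrt n$. The constant sampler is $1$-accurate, so $0<\varepsilon<1$ is the entire nontrivial range. One may think of the coordinates as Nyquist samples.

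Clocked IF with threshold $\vartheta>0$ is defined on $\mathbb R^n$ by
$$s_{\mathrm{IF}(x)}(t)=\big\lfloor (x_1+\dots+x_t)/\vartheta\big\rfloor,\qquad t=1,\dots,n. \tag{3}$$
This is the signed version without hysteresis, which keeps the potential in $[0,\vartheta)$. It satisfies $\|x-\vartheta\,\mathrm{IF}(x)\|_\infty<\vartheta$.

### 3.3 Results from Topology and Convexity

Polyhedra are compact. A polyhedron of dimension at most $j$ embeds in $\mathbb R^{2j+1}$.

**(L)** *A continuous map from an $n$-cube to a polyhedron of dimension less than $n$ is constant on some connected set that meets two opposite faces.*

This is a form of Lebesgue's covering theorem [10], which says that a finite open cover of the cube with multiplicity at most $n$ has a member meeting two opposite faces. To obtain (L), pull back an open cover of the polyhedron with multiplicity at most $n$ and mesh $1/k$. Split its members into components and choose a finite subcover. Then take a Hausdorff limit, as $k\to\infty$, of the closures of the members given by the theorem.

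**(W)** (Gromov [11]; see [12, Theorem 1.1].) *Let $1\le\ell\le n$. Every continuous map $\mathbb R^n\to\mathbb R^\ell$ has a fibre $A$ with $\gamma_n(A+rB_2^n)\ge\gamma_\ell(rB_2^\ell)$ for all $r>0$.* Here $\gamma_n$ is the standard Gaussian measure and $B_2^n$ is the Euclidean unit ball.

**(V)** (Vershynin [13, Theorem 1.1].) *If $K\subset\mathbb R^j$ is convex and $\operatorname{vol}(K/6)\ge1$, then some coordinate projection of $K$ contains at least $\operatorname{vol}(K/6)$ unit cells of the integer lattice.*

For compact convex $K\subset\mathbb R^m$ put $v_0(K)=1$ and
$$v_j(K)=\sum_{\#S=j}\operatorname{vol}_j(P_SK).$$
Adding the unit coordinate segments to $tK$ one at a time gives
$$V_K(t):=\operatorname{vol}_m\big(tK+[0,1]^m\big)=\sum_{j\ge0}v_j(K)\,t^j,\qquad t\ge 0. \tag{4}$$
By the Brunn–Minkowski inequality, $\log V_K$ is concave.

## 4 A Discontinuity Measure for Arbitrary Samplers

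The discontinuity measure of [1] perturbs the threshold, which amounts to rescaling the input. A general sampler has no threshold, so we allow all small perturbations of the input:
$$\Omega(\Phi,\|\cdot\|)=\sup_{x\in X}\ \limsup_{y\to x}\ \|\Phi(y)-\Phi(x)\|.$$

A symmetric convex set $K$ is a *jump body* of $\Phi$ if every $x\in X$ has a neighbourhood on which $\Phi-\Phi(x)$ takes values in $K$. In the clocked case we require $K$ to be compact. If a norm on $\mathbb R^m$ has unit ball $B$ and $\Omega<\infty$, then $\Omega B$ is a jump body, because the norm takes a discrete set of values on $\mathbb Z^m$.

Given $K$, a *clique* is a nonempty finite set of event sequences whose pairwise differences lie in $K$.

**Proposition 4.1.** *$W_n$ is a jump body of IF, and $\Omega(\mathrm{IF},\|\cdot\|_D)=1$.*

Proof. When $x$ is replaced by a sufficiently close $y$, each floor in (3) stays the same or drops by one. The staircase of $\mathrm{IF}(y)-\mathrm{IF}(x)$ thus takes values in $\{0,-1\}$. Nonzero differences occur arbitrarily close to $x=0$. $\square$

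The first step for general samplers is the usual partition-of-unity construction of dimension theory.

**Lemma 4.2.** *Let $K$ be a jump body of $\Phi$ and let $Q\subset X$ be compact. There are a finite set $I_0\subset I$ and a continuous map $F:Q\to\mathbb R^{I_0}$ such that every $F(x)$ lies in the convex hull of a clique and $F(x)-\Phi(x)\in K$.*

Proof. For each $x$ choose $r(x)>0$ such that $\|y-x\|<r(x)$ implies $\Phi(y)-\Phi(x)\in K$. Cover $Q$ by finitely many open balls with centres $x_a\in Q$ and radii $r(x_a)/2$. With a subordinate partition of unity $(\psi_a)$, put
$$F(x)=\sum_a\psi_a(x)\Phi(x_a).$$
If $\psi_a(x)$ and $\psi_b(x)$ are positive, then $\|x_a-x_b\|<\max\{r(x_a),r(x_b)\}$. Hence $\Phi(x_a)-\Phi(x_b)\in K$. Also $\Phi(x_a)-\Phi(x)\in K$, and convexity gives the last assertion. $\square$

Given $u\in\mathbb R^m$, call the $i$-th coordinate of $z\in\mathbb R^m$ *critical* if $z_i-u_i\in\mathbb Z$. The second step pushes $F$ onto a skeleton of the grid, as in the Federer–Fleming deformation.

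**Lemma 4.3.** *Let $F:Q\to\mathbb R^m$ be continuous on a compact set. Suppose that no $F(x)$ has more than $j$ critical coordinates. Then there is a continuous map $G$ from $Q$ to a polyhedron of dimension at most $j$ such that $\lfloor F-u\rfloor$ is constant on every fibre of $G$.*

Proof. If $j\ge m$, take $G=F$. Otherwise the $(j+1)$-th smallest of the numbers $\operatorname{dist}(F_i(x)-u_i,\mathbb Z)$ is a positive continuous function of $x$. It therefore exceeds some $\delta\in(0,1/2)$. The function
$$h(t)=\lfloor t\rfloor+\max\{0,\ 1-(\lfloor t\rfloor+1-t)/\delta\}$$
is continuous and satisfies $\lfloor h(t)\rfloor=\lfloor t\rfloor$. It is an integer whenever $\operatorname{dist}(t,\mathbb Z)\ge\delta$. Thus $G_i=h(F_i-u_i)$ defines a map into a finite part of the $j$-skeleton of the unit grid, and $\lfloor G\rfloor=\lfloor F-u\rfloor$. $\square$

In the clocked case, let $F$ come from Lemma 4.2. On each fibre of $G$ the sampler then takes at most
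$$N(u):=\#\big(\mathbb Z^m\cap(u+[0,1]^m+K)\big) \tag{5}$$
values. For the counting norm a fixed choice of $u$ works on any time set.

**Lemma 4.4.** *Let $\Omega(\Phi,\|\cdot\|_1)\le k$ for an integer $k$, and let $Q\subset X$ be compact. There is a continuous map from $Q$ to a polyhedron of dimension at most $2k$ such that, on each fibre, $\Phi$ stays within $\ell_1$-distance $2k$ of a single event sequence.*

Proof. Lemma 4.2 gives $F$ with $\|F(x)-\Phi(x)\|_1\le k$. For $u=(\frac12,\dots,\frac12)$, each critical coordinate contributes at least $\frac12$ to this distance. Lemma 4.3 therefore applies with $j=2k$. On each fibre the nearest-integer vector $z=\lfloor F+\frac12\rfloor$, extended by zero outside $I_0$, is constant. Finally,
$$|z_i-\Phi_i|\le|z_i-F_i|+|F_i-\Phi_i|\le2|F_i-\Phi_i|.\qquad\square$$

**Proposition 4.5.** *Let $\Phi:\mathbb R^n\to\mathbb Z^m$ have bounded error and jump body $K$. For every $u\in\mathbb R^m$, the convex hull of some clique contains a point with at least $n$ critical coordinates.*

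Proof. Suppose this fails for some $u$. Apply Lemmas 4.2 and 4.3 on $[0,R]^n$ with $j=n-1$. By (L), $\Phi$ takes at most $N(u)$ values on a connected set joining two opposite faces. Let $b$ bound the Euclidean diameters of the sets $\Phi^{-1}(\eta)$. Projecting onto the corresponding axis, we cover $[0,R]$ by $N(u)$ sets of diameter at most $b$. This is impossible for $R>bN(u)$. $\square$

## 5 Characterization of the Discrepancy Ball

We first settle the geometric problem behind the equality case.

**Proposition 5.1.** *Let $K\subset\mathbb R^n$ be a symmetric convex body of volume $n+1$. If every point of $\mathbb R^n$ lies in the convex hull of a clique, then $K=UW_n$ for some $U\in GL_n(\mathbb Z)$.*

Proof. The case $n=1$ is immediate, so let $n\ge2$.

*Step 1: the cliques triangulate $\mathbb R^n$.* Put $C(x)=\mathbb Z^n\cap(x+\operatorname{int}K)$. This set is finite, and
$$C(x)\subset C(x')\quad\text{for all }x'\text{ close to }x. \tag{6}$$
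Suppose $x=\sum_{q\in C}\lambda_q q$ is a convex combination of a clique $C$ with all $\lambda_q>0$. Then $x-q\in(1-\lambda_q)K$, so $C\subset C(x)$. In particular, $x\in\operatorname{conv}C(x)$ for every $x$.

Almost every $x$ avoids all proper affine subspaces spanned by lattice points. For such $x$, the clique $C$ spans $\mathbb R^n$ affinely and has at least $n+1$ points. But the mean of $\#C(x)$ over $[0,1]^n$ is $\operatorname{vol}K=n+1$. Hence $C(x)$ is an affinely independent clique for almost every $x$, and by (6) for every $x$.

All barycentric coordinates of $x$ with respect to $C(x)$ are positive. Otherwise let $q\in C(x)$ have coordinate zero, and put $x'=x+t(x-q)$ with small $t>0$. By (6) and affine independence, $x'$ has a negative coordinate with respect to $C(x')$, which is impossible.

Uniqueness of barycentric coordinates now gives $C=C(x)$ in the representation above. So all cliques are affinely independent, and every $x$ lies in the relative interior of the hull of exactly one clique. Thus the cliques form a locally finite triangulation of $\mathbb R^n$, invariant under $\mathbb Z^n$. The open star of a vertex $q$ is $q+\operatorname{int}K$, and its closed star is $q+K$.

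*Step 2: a bound along edges.* Let $\Delta=\{p_0,\dots,p_n\}$ be an $n$-simplex, with barycentric coordinate functions $\lambda_0,\dots,\lambda_n$. The facet opposite $p_i$ lies in $p_i+K$ and misses the open star of $p_i$. A supporting hyperplane of $p_i+K$ at a relative interior point of this facet must contain the whole facet. Hence $\lambda_i\ge0$ on $p_i+K$. Since $\lambda_i(p_i)=1$ and $K$ is symmetric,
$$|\lambda_i(q)-\lambda_i(q')|\le1\quad\text{for every edge }\{q,q'\}\text{ of the triangulation.} \tag{7}$$

*Step 3: adjacent simplices.* Let $\sigma=\Delta\setminus\{p_i\}$, and let $\Delta^*=\sigma\cup\{p_i^*\}$ be the other $n$-simplex containing $\sigma$. We call $\Delta^*$ the *flip* of $\Delta$ at $i$.

Put $y=(p_i+p_i^*)/2$. As $2y\in\mathbb Z^n$, the set $C(y)$ is symmetric about $y$. By Step 1 it has the form $\{q,q'\}$ with $q+q'=2y$, where possibly $q=q'$.

The point $y$ lies in the closed star $p+K$ of every $p\in\sigma$. So $C(y)\cup\sigma$ is a clique, and it is contained in $\Delta$ or in $\Delta^*$. If $C(y)$ contained one of $p_i,p_i^*$, it would contain both, which is impossible. Therefore
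$$p_i^*=p_a+p_b-p_i\quad\text{with }a,b\ne i. \tag{8}$$
If $a=b$, then $\lambda_a+2\lambda_i$ is a barycentric coordinate of $\Delta^*$. It changes by $2$ along $\{p_i,p_l\}$ for $l\notin\{i,a\}$, contrary to (7) for $\Delta^*$. Thus $a\ne b$, and we write $E(i)=\{a,b\}$.

We claim that $a\in E(i)$ implies $i\in E(a)$. By (8), $\mu=\lambda_a+\lambda_i$ is a barycentric coordinate of $\Delta^*$. Let $p_a^*$ be the new vertex of the flip of $\Delta$ at $a$. Then $\{p_i,p_a^*\}$ is an edge, and (7) gives
$$1\ge\mu(p_i)-\mu(p_a^*)=2-\lambda_i(p_a^*).$$
Hence $\lambda_i(p_a^*)\ge 1$, which by (8) means $i\in E(a)$. The sets $E(i)$ are thus the neighbourhoods of a $2$-regular simple graph on $\{0,\dots,n\}$.

*Step 4: flips preserve this graph.* Give $p_i^*$ the label $i$, and let $E^*$ describe the graph of $\Delta^*$. By (8), $E^*(i)=E(i)=\{a,b\}$.

Let $k\notin\{i,a,b\}$. By symmetry of the two graphs, $i$ belongs to neither $E(k)$ nor $E^*(k)$. So the new vertices $w,w^*$ of the flips of $\Delta,\Delta^*$ at $k$ both lie in the hyperplane spanned by $\sigma$, and both have coefficient $-1$ at $p_k$.

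Put $\tau=\sigma\setminus\{p_k\}$. The $(n-1)$-simplices $\tau\cup\{w\}$ and $\tau\cup\{w^*\}$ lie in this hyperplane on the same side of $\tau$. Their relative interiors meet, so $w=w^*$ and $E(k)=E^*(k)$. The graphs now agree except possibly on the pair $\{a,b\}$. Since $a$ has degree two in both, they agree there as well.

*Step 5: the graph is one cycle.* Any two $n$-simplices of the triangulation are joined by a chain of flips. Let $Z$ be a component of the graph, and consider the affine function $\sum_{i\in Z}\lambda_i$. On $\Delta$ it equals $1$ at the vertices labelled in $Z$ and $0$ at the others. By (8) and Step 4, the same function keeps this property along every chain of flips. It is therefore bounded on $\mathbb Z^n$, hence constant. So $Z=\{0,\dots,n\}$.

*Step 6: identification of $K$.* Number the vertices along the cycle and put $e_i=p_i-p_{i-1}$, with indices modulo $n+1$. Then $\sum_i e_i=0$. By (8), every lattice point is an integer affine combination of $p_0,\dots,p_n$. Hence $e_1,\dots,e_n$ is a basis of $\mathbb Z^n$.

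A flip at $i$ exchanges $e_i$ and $e_{i+1}$. The successive differences of the simplices therefore run through exactly the permutations of $e_0,\dots,e_n$. So the edge vectors of the triangulation are exactly the sums over nonempty proper subsets of these vectors, that is,
$$\pm\sum_{i\in A}e_i,\qquad\emptyset\ne A\subset\{1,\dots,n\}.$$
The closed star $K$ of the origin is convex, so it is their convex hull. In the basis $e_1,\dots,e_n$ this is the body (2). $\square$

**Theorem 5.2.** *Let $\Phi:\mathbb R^n\to\mathbb Z^m$ be any sampler with bounded error. Every jump body $K$ of $\Phi$ satisfies*
$$\sum_{\#S=n}\operatorname{vol}_n(P_SK)\ \ge\ n+1. \tag{9}$$
*Equality holds if and only if $K$ is supported on $n$ slots and equals $UW_n$ there, for some $U\in GL_n(\mathbb Z)$. Every such body is a jump body of a sampler with bounded error.*

Proof. We average lattice point counts, as in Blichfeldt's principle. For $\#S=n$ put
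$$c_S(u)=\#\big(\mathbb Z^S\cap(P_Su+P_SK)\big).$$
The mean of $c_S$ over $[0,1]^m$ is $\operatorname{vol}_n(P_SK)$.

Fix $u$. By Proposition 4.5 and an integer translation, there are a set $S$ of $n$ slots, a clique $C$ and a point $z\in\operatorname{conv}C$ with $P_Sz=P_Su$. Since $C\subset z+K$, all points of $P_SC$ are counted by $c_S(u)$. For almost every $u$, no projection $P_Su$ lies in a proper affine subspace spanned by lattice points. Then $\#P_SC\ge n+1$. Thus
$$\max_Sc_S(u)\ge n+1\quad\text{for almost every }u, \tag{10}$$
and integration gives (9).

Assume equality. If two projections $P_SK$ and $P_{S'}K$ had positive volume, both would contain a neighbourhood of zero. Then $c_S,c_{S'}\ge1$ for all small $u$. By (10), the sum of all counts would be at least $n+2$ on a set of positive measure. Hence exactly one projection $P_SK$ has positive volume.

It follows that $S$ indexes the only set of $n$ coordinate functionals that are independent on the span of $K$. Any other coordinate that is nonzero on this span could be completed to a second such set. Therefore $K\subset\mathbb R^S$.

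All other counts vanish almost everywhere. So the argument for (10) shows that almost every point of $\mathbb R^S$ lies in the hull of a clique in $\mathbb Z^S$. These hulls form a locally finite family of compact sets, so they cover $\mathbb R^S$. Proposition 5.1 gives $K=UW_n$.

Conversely, $UW_n$ has volume $n+1$. By Proposition 4.1 it is a jump body of $U\circ\mathrm{IF}$. $\square$

For $m=n$ and $K=\Omega B$ we obtain (1). The matrix $U$ cannot be removed from the statement, since it merely relabels the outputs.

For comparison, IF with the Alexiewicz norm $\|s_\eta\|_\infty$ has the value $2^n$ in (1). Every inner-product norm has a value of at least $2^{n/2}$, whichever sampler $\mathbb R^n\to\mathbb Z^n$ with bounded error is used. Indeed, by Proposition 4.5 every $x$ is a convex combination $\sum\lambda_q q$ of a clique, and
$$\sum_q\lambda_q\|x-q\|^2=\tfrac12\sum_{q,q'}\lambda_q\lambda_{q'}\|q-q'\|^2\le\Omega^2/2 .$$
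So the lattice translates of $(\Omega/\sqrt2)B$ cover $\mathbb R^n$, and this body has volume at least one.

## 6 Samplers of Fixed Accuracy

Theorem 5.2 uses inputs of unlimited amplitude, and hence unlimited event multiplicities. We now fix both the amplitude range and the accuracy. This includes samplers with values in $\{-1,0,1\}^m$. Throughout this section,
$$0<\varepsilon<1,\qquad c=(1-\varepsilon)^4/128.$$
The next lemma takes the place of (L). As in [12], we transport the Gaussian waist inequality to the cube.

**Lemma 6.1.** *Let $G$ map $[-1,1]^n$ continuously to a polyhedron of dimension at most $j$. If every fibre is covered by at most $N$ Euclidean balls of radius $\varepsilon\sqrt n$, then $\max\{2j+1,\log 2N\}\ge cn$.*

Proof. Suppose $\ell=2j+1<cn$, and embed the polyhedron in $\mathbb R^\ell$. Put $\delta=1-\varepsilon$. Let $h:\mathbb R^n\to[-1,1]^n$ multiply each coordinate by $4/\delta$ and clip it to $[-1,1]$.

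Take $r=\delta^2\sqrt n/8$, so that $r^2\ge2\ell$. By (W) and Markov's inequality, $G\circ h$ has a fibre $A$ with $\gamma_n(A+rB_2^n)\ge1/2$. Since $h$ is $(4/\delta)$-Lipschitz, it maps $A+rB_2^n$ into at most $N$ balls of radius $(1-\delta/2)\sqrt n$. We may take their centres in the cube. Their squared radius is at most $(1-3\delta/4)n$.

Let $z$ be one of these centres and let $g$ be a standard Gaussian vector. The variables $(h_i(g)-z_i)^2$ are independent and lie in $[0,4]$. By symmetry their means are at least
$$\mathbb E\,h_i(g)^2\ge\mathbb P(|g_i|\ge\delta/4)\ge1-\delta/4.$$
By Hoeffding's inequality, $h(g)$ lies in the ball around $z$ with probability at most $e^{-\delta^2n/32}$. Hence $\log2N\ge\delta^2n/32\ge cn$. $\square$

**Theorem 6.2.** *Let $\Phi:[-1,1]^n\to\mathbb Z^m$ be any $\varepsilon$-accurate sampler. Then every jump body $K$ satisfies*
$$\log\operatorname{vol}_m\big(K+[0,1]^m\big)\ \ge\ (cn-3)/6. \tag{11}$$
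*Moreover, with a constant $c_\varepsilon>0$ that depends only on $\varepsilon$,*
$$\Omega(\Phi,\|\cdot\|_1)\ \ge\ \frac{c_\varepsilon\,n}{\log(2+m/n)}. \tag{12}$$

Proof. Put $H=\log V_K(1)\ge0$. Since $\log V_K$ is concave and vanishes at zero, $V_K(e)\le e^{eH}$. For $j=\lceil eH\rceil$, equation (4) therefore gives $v_{j+1}(K)\le1/e$.

Choose $u$ uniformly in $[0,1]^m$. The probability that some point of $K+\mathbb Z^m$ has at least $j+1$ critical coordinates is at most $v_{j+1}(K)\le 1/e$. The count $N(u)$ in (5) has mean $e^H$, so it exceeds $2e^H$ with probability at most $1/2$. Fix $u$ for which neither event occurs.

Lemmas 4.2 and 4.3 give a map to a polyhedron of dimension at most $j$, with $\Phi$ taking at most $2e^H$ values on each fibre. By Lemma 6.1,
$$cn\le\max\{2j+1,\ H+\log4\}\le6H+3.$$
This proves (11).

For (12), we may assume that $k=\Omega(\Phi,\|\cdot\|_1)$ is finite. It is an integer, and $k\ge1$ because a constant sampler is not $\varepsilon$-accurate. An $\ell_1$-ball of radius $2k$ in $\mathbb Z^m$ has at most
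$$\binom{2m+2k}{2k}\le\big(e(1+m/k)\big)^{2k}$$
points. Lemmas 4.4 and 6.1 yield $cn\le5k+2k\log(1+m/k)$.

If $k\ge n$ we are done. Otherwise put $t=n/k>1$. Then
$$\log(1+m/k)\le\log(1+m/n)+\log t,\qquad\log t\le ct/4+\log(4/c).$$
Consequently $ct/2\le5+2\log(4/c)+2\log(1+m/n)$, which gives (12). $\square$

Both bounds have the right order for fixed $\varepsilon$. For (11), IF with $\vartheta=\varepsilon$ has the jump body $W_n\subset[-1,1]^n$, so the left side is at most $n\log3$.

For (12), quantize each coordinate to $q=\lceil1/\varepsilon\rceil$ levels and cut the signal into blocks of length at most $r$. Give each block $q^r$ slots, and emit one event in the slot that names its quantized value. This sampler is $\varepsilon$-accurate, uses $m=\lceil n/r\rceil q^r$ slots, and has jumps of at most $2\lceil n/r\rceil$ events. It matches (12) for every $1\le r\le n$.

Inequality (11) also restricts the shape of every stable norm. The condition $\|\cdot\|\ge\|\cdot\|_\infty$ below says that the norm detects a change in any single slot. The discrepancy satisfies it.

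**Corollary 6.3.** *For $\lambda,\omega\ge1$ there are $\beta>0$ and $n_0$, depending only on $\varepsilon,\lambda,\omega$, with the following property. Let $n\ge n_0$ and $m\le\lambda n$. Let $\|\cdot\|\ge\|\cdot\|_\infty$ be a norm on $\mathbb R^m$ with unit ball $B$. If some $\varepsilon$-accurate sampler $[-1,1]^n\to\mathbb Z^m$ has $\Omega\le\omega$, then there is a set $S$ of at least $\beta n$ slots with*
$$\beta[-1,1]^S\subset P_SB\subset[-1,1]^S.$$
*In particular, the quotient space with unit ball $P_SB$ is $(2/\beta)$-isomorphic to $(\mathbb R^{\#S},\|\cdot\|_D)$.*

Proof. Put $K=\omega B$. By (11), $V_K(1)\ge e^{cn/12}$ for large $n$. For $0<\alpha<1$, the terms $v_j(K)\le\binom mj(2\omega)^j$ with $j\le\alpha n$ sum to at most $(2e\omega\lambda/\alpha)^{\alpha n}$. For small $\alpha$ and large $n$, the remaining terms therefore sum to at least one.

So there is a set $S'$ with $j=\#S'>\alpha n$ and $\operatorname{vol}(P_{S'}K)\ge2^{-m}\ge2^{-\lambda j/\alpha}$. With $t=12\cdot2^{\lambda/\alpha}$, (V) gives $S\subset S'$ such that $tP_SK$ contains at least $2^j$ unit cells. Comparing volumes gives $(2t\omega)^{\#S}\ge2^j$, so $\#S\ge\alpha n/\log_2(2t\omega)$. By symmetry and convexity, $t\omega P_SB$ contains $[-\frac12,\frac12]^S$. This gives the inclusions. The last assertion follows from $\|s_\eta\|_\infty\le\|\eta\|_D\le2\|s_\eta\|_\infty$. $\square$

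### 6.1 Examples

In both examples $\Phi:[-1,1]^n\to\mathbb Z^m$ is an arbitrary $\varepsilon$-accurate sampler.

#### 6.1.1 Inner-Product Norms

Let $\|\cdot\|\ge\|\cdot\|_\infty$ come from an inner product. Each $P_SB$ with $\#S=j$ is a centred ellipsoid in $[-1,1]^j$. By Hadamard's inequality its volume is at most $\operatorname{vol}(B_2^j)\le(2\pi e/j)^{j/2}$. With $b=\sqrt{2\pi e}\,m\Omega$,
$$V_{\Omega B}(1)\le\sum_j\frac{b^j}{(j!)^{3/2}}\le\Big(\sum_j\frac{b^{2j/3}}{j!}\Big)^{3/2}=\exp\big(\tfrac32b^{2/3}\big).$$
For $n\ge6/c$, (11) gives $\Omega\ge c'_\varepsilon n^{3/2}/m$ with some $c'_\varepsilon>0$. When $m=O(n)$ this is at least of order $\sqrt n$. IF with the Euclidean norm attains that order.

#### 6.1.2 Victor–Purpura and van Rossum Metrics

Use the signed versions of these metrics from [1], and let the slots have a fixed spacing $\Delta$. Each insertion, deletion or shift between slots changes a sequence by at most two in $\|\cdot\|_1$. So for a fixed positive shift cost, the Victor–Purpura distance is at least a constant times the $\ell_1$-distance.

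For the van Rossum metric with decay rate $\alpha>0$, let $r_i$ be the filtered signal at slot $i$. Then $\eta(i)=r_i-e^{-\alpha\Delta}r_{i-1}$. For integer $\eta$ this gives $\|\eta\|_1\le\|\eta\|_2^2\le4\sum_ir_i^2$. The squared van Rossum norm is at least $(1-e^{-2\alpha\Delta})(2\alpha)^{-1}\sum_ir_i^2$.

By (12), for $m=O(n)$ the two discontinuities grow at least like $n$ and $\sqrt n$, respectively. The growth with the time horizon that [1] finds for SOD therefore cannot be removed by another clocked sampler with a bounded number of slots per sample.

## 7 Characterization of Order-Invariant Event Metrics

Let $I=(0,T]$. A semi-norm is *order-invariant* if $\|\sum_ic_i1_{\{t_i\}}\|$ is the same for all choices of $t_1<\dots<t_r$. The discrepancy, Alexiewicz and Max-Max-Sum norms of [1] have this property, and so do all $\ell_p$-norms. Such a semi-norm also applies to clocked sequences.

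Let $\kappa$ be the semi-norm of a single event. Let $a_k$ be the semi-norm of $(1,-1,\dots,1,-1)$ with $k$ pairs.

The proof of part (a) below uses the averaging argument of Brunel and Sucheston [14]. Part (b) is the decomposition of [1, Proposition 5.1].

**Lemma 7.1.** *Let $\|\cdot\|$ be order-invariant.*

*(a) The sequence $(a_k)$ is non-decreasing, and $a_{\|\eta\|_1}\le4\|\eta\|$ for every event sequence $\eta$.*

*(b) If $A=\kappa+\sup_ka_k$ is finite, then $\|\eta\|\le A\|\eta\|_D$ for all finitely supported real $\eta$.*

Proof. (a) For $t_1<t_1'<\dots<t_r<t_r'$ put
$$M(c)=\Big\|\sum_ic_i\big(1_{\{t_i\}}-1_{\{t_i'\}}\big)\Big\|.$$
This is a semi-norm in $c$, and inserting zeros does not change it.

Subdivide $[t_i,t_i']$ into $p$ consecutive intervals. Move the $i$-th pair to the endpoints of each interval in turn, and average. The average telescopes, so replacing $c_i$ by $c_i/p$ does not increase $M$. Letting $p\to\infty$, we see that deleting entries does not increase $M$. Thus $(a_k)$ is non-decreasing. Splitting $c$ into positive and negative parts also gives $M(|c|)\le2M(c)$.

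Now let $c$ list the nonzero values of $\eta$. By order-invariance, $M(c)\le2\|\eta\|$. Replace the $i$-th entry of $|c|$ by a block of $|c_i|$ entries, with $|c_i|$ at a uniformly random position and zeros elsewhere. This does not change $M$. The expected vector consists of $\|\eta\|_1$ ones, so convexity gives $a_{\|\eta\|_1}\le M(|c|)\le4\|\eta\|$.

(b) For integer $\eta$,
$$s_\eta=\sum_{r\ge1}1_{\{s_\eta\ge r\}}-\sum_{r\ge1}1_{\{s_\eta\le-r\}}.$$
There are $\|\eta\|_D$ nonzero terms. Each is the staircase of an alternating sequence, whose semi-norm is at most $A$. Scaling and rational approximation give the real case. $\square$

As a first consequence, a single sampler is nearly optimal for all these metrics at once.

**Corollary 7.2.** *For every order-invariant semi-norm and every sampler $\Phi:\mathbb R^n\to\mathbb Z^m$ with bounded error, IF on $\mathbb R^n$ satisfies*
$$\Omega(\mathrm{IF},\|\cdot\|)\le4\,\Omega(\Phi,\|\cdot\|)+\kappa.$$

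Proof. The jumps of IF are alternating sequences of at most $n$ events. So the left side is at most $a_{\lfloor n/2\rfloor}+\kappa$.

Suppose $k=\Omega(\Phi,\|\cdot\|_1)$ is finite. Proposition 4.5 with $u=(\frac12,\dots,\frac12)$ gives a point with at least $n$ half-integer coordinates within $\ell_1$-distance $k$ of the lattice. Hence $k\ge n/2$. Whether $k$ is finite or not, some $x$ is therefore a limit of points $y$ with $\|\Phi(y)-\Phi(x)\|_1\ge n/2$. Lemma 7.1(a) gives $4\,\Omega(\Phi,\|\cdot\|)\ge a_{\lceil n/2\rceil}$. $\square$

Finally we return to the spaces of [1]. Let $\mathcal E$ consist of the event sequences on $(0,T]$ with values in $\{-1,0,1\}$. Let $\mathcal F$ be the space of continuous functions on $[0,T]$ with $f(0)=0$, under the uniform norm. SOD with threshold one emits $+1$ or $-1$ whenever $f$ has risen or fallen by one since the last event, starting from time zero.

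**Theorem 7.3.** *Let $d(\eta,\eta')=\|\eta-\eta'\|$ for an order-invariant semi-norm. The following are equivalent.*

*(i) Some infinite-dimensional normed space embeds coarsely into $(\mathcal E,d)$.*

*(ii) On $\mathcal E$, $d$ is equivalent to the discrepancy metric.*

*(iii) SOD is a quasi-isometry from $\mathcal F$ to $(\mathcal E,d)$.*

Proof. The implication (ii)$\Rightarrow$(iii) is known [2]. The SOD staircase stays within one of the input, and every $\eta\in\mathcal E$ is the output for the piecewise linear interpolant of its staircase. Clearly (iii) implies (i).

Assume (i), with a coarse embedding $\Phi:X\to\mathcal E$ and control functions $\rho_1,\rho_2$.

*Step 1: an obstruction.* There is no map $\Psi$ from $X$ to event sequences, on any time set, with both of the following properties:

- for some integer $k$, $\|x-y\|\le1$ implies $\|\Psi(x)-\Psi(y)\|_1\le k$;
- every bound on $\|\Psi(x)-\Psi(y)\|_1$ implies a bound on $\|x-y\|$.

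To see this, take cubes of growing size in a fixed subspace of dimension $2k+1$. By Lemma 4.4 and (L), each cube has points on opposite faces whose images are at $\ell_1$-distance at most $4k$. This contradicts the second property.

*Step 2: the upper bound.* Suppose $(a_k)$ is unbounded, and choose $k$ with $a_{k+1}>4\rho_2(1)$. By Lemma 7.1(a), $\Phi$ has the first property in Step 1. It has the second because $\|\cdot\|\le\kappa\|\cdot\|_1$. This is impossible. Hence $A<\infty$, and Lemma 7.1(b) gives $\|\cdot\|\le A\|\cdot\|_D$.

*Step 3: passage to continuous functions.* Define $\nu(s_\eta)=\|\eta\|$ for real $\eta$. Since $\nu\le2A\|\cdot\|_\infty$, this semi-norm extends to the uniform closure of the staircases, which contains $\mathcal F$. It is invariant under increasing homeomorphisms of $[0,T]$.

For $\zeta\in\mathcal E-\mathcal E$, a difference of two interpolants gives $f\in\mathcal F$ with
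$$\|f-s_\zeta\|_\infty\le2,\qquad f(T)=s_\zeta(T),\qquad\big|\nu(f)-\|\zeta\|\big|\le4A. \tag{13}$$

Suppose $\nu(f)=0$ for all $f\in\mathcal F$ with $f(T)=0$. Then $\nu(f)=b|f(T)|$ on $\mathcal F$ for some $b\ge0$. By (13), $d(\eta,\eta')$ differs from $b|s_\eta(T)-s_{\eta'}(T)|$ by at most $4A$. Since $d$ is unbounded, $b>0$. But then $\Psi(x)=s_{\Phi(x)}(T)$, viewed as a sampler with one slot, contradicts Step 1. So there is $f_0\in\mathcal F$ with $f_0(T)=0$ and $\nu(f_0)>0$.

*Step 4: the lower bound.* By the Hahn–Banach and Riesz theorems, there is a finite signed measure $\mu$ on $(0,T]$ with
$$\Big|\int f\,d\mu\Big|\le\nu(f)\quad(f\in\mathcal F),\qquad\int f_0\,d\mu\ne0.$$
This measure does not vanish on $(0,T)$. Choose $0<p<q<T$ with $\gamma=\mu([p,q])\ne0$, and put $\gamma'=\mu((q,T])$.

For $\tau\in(0,T)$, take increasing homeomorphisms that converge pointwise to $0$ on $[0,p)$, to $\tau$ on $[p,q]$, and to $T$ on $(q,T]$. Compose $f$ with them. Invariance of $\nu$ and dominated convergence give
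$$|\gamma f(\tau)+\gamma'f(T)|\le\nu(f).$$
Letting $\tau\to0$ shows $|\gamma'f(T)|\le\nu(f)$. Hence $|\gamma|\,\|f\|_\infty\le2\nu(f)$, and (13) yields
$$\|\zeta\|_D\le\frac4{|\gamma|}\big(\|\zeta\|+4A\big)+4\qquad(\zeta\in\mathcal E-\mathcal E). \tag{14}$$

If $a_1=0$, every real sequence with sum zero has semi-norm zero, which would give $\nu(f_0)=0$. So $a_1>0$. By Lemma 7.1(a), $\|\zeta\|\ge a_1/4$ for $\zeta\ne0$. The additive constants in (14) can therefore be absorbed into a multiple of $\|\zeta\|$, and (ii) follows. $\square$

Compared with [1, Corollary 6.1], Theorem 7.3 leaves the sampler and the signal space free, and it assumes order-invariance instead. This assumption cannot be dropped. For $\|\eta\|=\|s_\eta\|_{L^2[0,T]}$, SOD is a quasi-isometry from $\mathcal F$ with the $L^2$-norm, although $d$ is not equivalent to the discrepancy.

## 8 Conclusion

The role of Weyl's discrepancy does not depend on the threshold mechanism. Among all clocked samplers of $\mathbb R^n$ with bounded error, its unit ball is the unique minimizer in (9), up to relabelling the outputs. At any fixed accuracy $\varepsilon<1$ and with a bounded number of slots per sample, every sampler has a jump whose number of events is at least proportional to the signal length. In continuous time, the discrepancy is, up to equivalence, the only order-invariant semi-norm metric that can coarsely contain an infinite-dimensional normed space.

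Two questions remain open. One is whether norms that nearly attain (1) must be close to the discrepancy, with a bound independent of $n$. The other is what replaces these worst-case results for random signals under noise of a given size.

## References

[1] B. A. Moser, On quasi-isometry of threshold-based sampling, arXiv:1811.01436, 2018.

[2] B. A. Moser and T. Natschläger, On stability of distance measures for event sequences induced by level-crossing sampling, *IEEE Trans. Signal Process.* 62 (2014).

[3] B. A. Moser, Similarity recovery from threshold-based sampling under general conditions, *IEEE Trans. Signal Process.* 65 (2017).

[4] B. A. Moser and M. Lunglmayr, Spiking neural networks in the Alexiewicz topology: a new perspective on analysis and error bounds, arXiv:2305.05772.

[5] B. A. Moser, Geometric characterization of Weyl's discrepancy norm in terms of its $n$-dimensional unit balls, *Discrete Comput. Geom.* 48 (2012).

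[6] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe and N. V. Vinodchandran, Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma, arXiv:2304.04837.

[7] A. Mazumdar, V. Chandar and G. W. Wornell, Update-efficiency and local repairability limits for capacity approaching codes, *IEEE J. Sel. Areas Commun.* 32 (2014).

[8] S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zsák, Coefficient quantization in Banach spaces, *Found. Comput. Math.* 8 (2008).

[9] M. Dutour Sikirić and A. Garber, Periodic triangulations of $\mathbb Z^n$, arXiv:1810.10911.

[10] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

[11] M. Gromov, Isoperimetry of waists and concentration of maps, *Geom. Funct. Anal.* 13 (2003).

[12] B. Klartag, Convex geometry and waist inequalities, *Geom. Funct. Anal.* 27 (2017); arXiv:1608.04121.

[13] R. Vershynin, Integer cells in convex sets, *Adv. Math.* 197 (2005); arXiv:math/0403278.

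[14] A. Brunel and L. Sucheston, On B-convex Banach spaces, *Math. Systems Theory* 7 (1974).
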